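\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\E{\mathcal E}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title[Control of a train of walls]{Control of a train of walls in a ferromagnetic nanowire by a single uniform field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the one dimensional Landau-Lifschitz equation for a nanowire, controlled by a weak uniform magnetic field parallel to the wire. Such a field pushes neighbouring walls in opposite directions at the same speed. We prove that it nevertheless gives approximate control of all the positions of $N\geq3$ widely separated walls, and of all their angles if $N$ is odd (all but one if $N$ is even). We assume that, in the initial and in the target train, the shortest domains of the two orientations are adjacent and are the shortest by a large margin, and that the length of the train obeys an exponential bound in terms of their lengths. The separation and the margin depend on the required precision and on the field bound. For $N=3$ only separation is needed. In contrast, if these two shortest domains are not adjacent, and neither lies between nearly antiparallel walls, then two walls are lost whatever weak field is applied.
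\end{abstract}

\maketitle

\section{Introduction and main results}

In micromagnetism, the state of a ferromagnetic body is a field $u$ of unit vectors, which evolves according to the Landau-Lifschitz equation. In a thin wire, $u$ stays close to one of the two directions of the axis on long intervals, the domains, which are separated by narrow walls. The positions of the walls can store information, and racetrack memories \cite{PHT} rest on the possibility of moving them.

We work with the control system of Carbou, Labb\'e and Tr\'elat \cite{CLT}. The wire is the axis $\R e_1$, and $u(t,x)\in S^2$ solves
\begin{equation}\label{LL}
u_t=-u\wedge h_\delta(u)-\alpha\,u\wedge(u\wedge h_\delta(u)),\qquad h_\delta(u)=h(u)+\delta(t)e_1,
\end{equation}
where $h(u)=u_{xx}-u_2e_2-u_3e_3$. The damping $\alpha>0$ is fixed ($\alpha=1$ in \cite{CLT}), and the control is the bounded scalar function $\delta$. The energy is
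$$E(u)=\frac12\int_\R\lambda(u)\,dx,\qquad\lambda(u)=|u_x|^2+u_2^2+u_3^2 .$$
All our initial data have finite energy and satisfy $u_x\in H^1$. In this class (\ref{LL}) has a unique solution, which satisfies the energy identity and exists as long as $E$ is bounded (see \cite{CI} or \cite[Theorem 1.1]{CF}). By (\ref{energy}) below, it is global.

We use the stereographic coordinate $w=(u_2+iu_3)/(1+u_1)$. The wall with position $\sigma$ and angle $\theta$ is $w=e^{-(x-\sigma)+i\theta}$, and its energy is $2$. Under any control it remains a wall, with $\sigma'=-\alpha\delta$ and $\theta'=\delta$ (see \cite{GRS}). Its stability is studied in \cite{CL,CI,J}. It is proved in \cite{CLT} that the position of a perturbed wall is approximately controllable. The authors expect that the angle is not, and indeed $\sigma+\alpha\theta$ is constant for an exact wall.

Magnetic recording, the application proposed in \cite{CLT}, involves many walls. Their metastability is studied in \cite{C}, and C\^ote and Ferriere \cite{CF} prove the asymptotic stability of two walls which the field drives apart. The interaction of two walls is computed formally in \cite{GHT}. For control purposes a uniform axial field looks useless: it moves neighbouring walls in opposite directions at the same speed, and rotates all of them together \cite{GRS}. Trains are therefore moved by electric currents \cite{PHT} or by transverse field pulses \cite{K}. Similarly, the sign changes of a scalar parabolic equation are steered in \cite{CFK} by controls depending on $x$. We show that the scalar control of \cite{CLT} is in fact enough to rearrange a whole train.

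A \textit{train} of $N$ walls is a point $q\in\C^N$, $q_j=\sigma_j+i\theta_j$, whose \textit{gaps} $d_j=\sigma_{j+1}-\sigma_j$ are positive. Set $w_j=e^{(-1)^j(x-\sigma_j)+i\theta_j}$. The \textit{profile} of the train is the map $U_q:\R\to S^2$ with coordinate
\begin{equation}\label{profile}
w=w_1\prod_{j<N,\ j\text{ odd}}\Big(1+\frac{w_{j+1}}{w_j}\Big)\prod_{j<N,\ j\text{ even}}\Big(1+\frac{w_j}{w_{j+1}}\Big)^{-1}.
\end{equation}
When the gaps are large, $U_q$ is close to the wall $w_j$ near $\sigma_j$, to $e_1$ inside the odd gaps, and to $-e_1$ inside the even gaps.

Let $k$ be odd and $l$ be even. We say that the gaps $k,l$ are \textit{$M$-leading} if
$$d_k,d_l\geq M,\qquad d_j\geq d_k+M\ \ (j\neq k\text{ odd}),\qquad d_j\geq d_l+M\ \ (j\ne l\text{ even}).$$
The train is \textit{$M$-admissible} if it has $M$-leading gaps with
$$|k-l|=1\qquad\text{and}\qquad\sigma_N-\sigma_1\leq e^{(d_k+d_l)/40}.$$
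For $N=3$ and $M$ large, this just means that $d_1,d_2\geq M$.

\begin{theorem}\label{thm1}
Let $N\geq3$. There exists $\eps_0>0$ such that, for all $\eps>0$ and $\delta_0>0$, there exists $M>0$ with the following property. Let $q^0,q^1$ be $M$-admissible trains of $N$ walls, and let $\|u_0-U_{q^0}\|_{H^1}\leq\eps_0$.

If $N$ is odd, there exist $T>0$ and a piecewise constant control with $|\delta|\leq\delta_0$ such that the solution of (\ref{LL}) starting from $u_0$ satisfies
$$\|u(T)-U_{q^1}\|_{H^2}\leq\eps .$$
If $N$ is even, the same holds after replacing one angle of $q^1$, whose index can be prescribed, by a suitable value.
\end{theorem}

No relation between $q^0$ and $q^1$ is required. For instance, an admissible train can be translated as a whole over any distance. If $\eps\leq\eps_0$ the theorem can be iterated, so that the $N$ walls are kept forever. The next result shows that the adjacency of the leading gaps cannot be dropped.

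\begin{theorem}\label{thm2}
Let $N\geq5$ and $\vartheta\in(0,\pi)$. There exist $\eps_0,\delta_0,M>0$ with the following property. Let $q^0$ have $M$-leading gaps $k,l$ with $|k-l|\geq3$, and assume that $|\theta^0_i-\theta^0_{i+1}|\leq\vartheta$ modulo $2\pi$ for $i=k,l$. If $\|u_0-U_{q^0}\|_{H^1}\leq\eps_0$, then, for every control with $|\delta|\leq\delta_0$,
$$E(u(t))\leq2(N-2)+1\qquad\text{for all large }t.$$
\end{theorem}

The control of Theorem \ref{thm1} works as follows. Neighbouring walls exert on each other a force of size $e^{-d_j}$, and the field selects whether the odd or the even gaps interact. Because of precession, the interaction across one gap rotates the relative angle across the next one, which turns attraction into repulsion and conversely. In this way the three walls bounding the leading gaps, which we call the \textit{head}, can travel along the wire. The head can pass through another wall, carry it, and leave it at a chosen position with a chosen angle. These motions preserve one complex quantity at leading order. A term of the next order is used to change its imaginary part.

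The control depends on $u_0$ through the values of the wall parameters at finitely many times, and our construction takes a time exponentially large in $M$. We do not know whether the last angle is controllable for even $N$. Trains with no $M$-leading gaps, and non-adjacent leading gaps with a nearly antiparallel pair of walls, are covered by neither theorem. The constant $40$ has not been optimized.

\section{Proof of Theorem \ref{thm1}}

We first reduce (\ref{LL}) to a differential system for $q$, in the spirit of the slow manifolds of \cite{CP,FH} and of the modulation arguments of \cite{CL,CLT,CF}. We then control this system for three and four walls, and finally assemble these motions. Unless otherwise stated, the constants $c,C>0$ depend only on $\alpha$ and $N$. The $L^2$ product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

\subsection{Coordinates adapted to a train of walls}

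Let $\tau(u)=h(u)+\lambda(u)u$ and $\Pi_ue_1=e_1-u_1u$ be the tangential parts of $h(u)$ and $e_1$. We let $i$ act on $T_uS^2$ by $u\wedge\cdot$, which is the usual multiplication by $i$ in the coordinate $w$. With $\kappa=\alpha-i$, Equation (\ref{LL}) reads $u_t=\kappa(\tau(u)+\delta\,\Pi_ue_1)$. Hence
\begin{equation}\label{energy}
\frac{d}{dt}E(u)\leq-\alpha\|\tau(u)\|^2+|\kappa\delta|\sqrt{2E(u)}\,\|\tau(u)\|\leq C\delta^2E(u).
\end{equation}
In the coordinate $w$, the metric is $4|dw|^2/(1+|w|^2)^2$, and
\begin{equation}\label{tau}
\Pi_ue_1=-w,\qquad\tau=w_{xx}-w-\frac{2\bar w\,(w_x^2-w^2)}{1+|w|^2}.
\end{equation}

Set $\kappa_j=\kappa$ for odd $j$ and $\kappa_j=\bar\kappa$ for even $j$. Define $z_0=z_N=0$ and
$$z_j=e^{q_j-q_{j+1}},\quad\mu=\max_j|z_j|,\quad\beta_j=|z_{j-1}|+|z_j|,\quad b_j(x)=e^{-|x-\sigma_j|}.$$
Terms containing $z_0$ or $z_N$ are understood to vanish. We also set
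$$K_{jl}=\int b_jb_l=(1+|\sigma_j-\sigma_l|)e^{-|\sigma_j-\sigma_l|}.$$
Write $U=U_q$, and let $dU\cdot V$ be the derivative of $U$ with respect to $q$ in the direction $V\in\C^N$. For $f:\R\to\R^3$, let
$$\pi_j(f)=\langle f,\partial_{\sigma_j}U\rangle+i\langle f,\partial_{\theta_j}U\rangle,\qquad Q(f)=\int|f_x|^2+f_2^2+f_3^2-\lambda(U)|f|^2 .$$
The function (\ref{profile}) is holomorphic in $q_j$ for odd $j$, antiholomorphic for even $j$, and homogeneous of degree one in $(w_1,\dots,w_N)$. Thus, for $f$ tangent to the sphere at $U$, we have the exact identities
\begin{equation}\label{exact}
\kappa\,dU\cdot V=dU\cdot(\kappa_jV_j)_j,\quad\pi_j(\kappa f)=\kappa_j\pi_j(f),\quad\Pi_Ue_1=dU\cdot((-1)^j)_j .
\end{equation}
In this subsection and the next one, $o(1)$ tends to zero uniformly as $\mu\to0$.

\begin{lemma}\label{static}
For $\mu$ small, the following properties hold.

(i) Each derivative of $U$ in $(x,q)$ is $O(\sum b_l)$, and is $O(b_j)$ if it involves $q_j$. Moreover
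$$|\tau(U)|+|\nabla_q\tau(U)|\leq C\sum\beta_lb_l,\qquad|U_x-\Pi_Ue_1|\,|U_x+\Pi_Ue_1|\leq C\mu .$$

(ii) The forces $F_j=\pi_j(\tau(U))$ satisfy $\sum F_j=0$, $|F_j|\leq C\sum_lK_{jl}\beta_l$, and
$$F_j=8(\bar z_j-\bar z_{j-1})+o(1)\sum_l\beta_le^{-|\sigma_l-\sigma_j|/4}.$$
Furthermore $E(U)=2N-8\sum\Re z_j+o(\mu)$.

(iii) One has $\pi_j(dU\cdot V)=2V_j+O(\mu|V_j|+\sum_{l\ne j}K_{jl}|V_l|)$, and
$$\pi_j(dU\cdot V)=2V_j-4d_j\bar z_j\bar V_{j+1}-4d_{j-1}\bar z_{j-1}\bar V_{j-1}+O(\mu|V|).$$

(iv) $Q(f)\geq c\|f\|_{H^1}^2-C\|f\cdot U\|_{H^1}^2-C\sum|\pi_j(f)|^2$ for every $f\in H^1$.
\end{lemma}

\begin{proof}
The reflection $u_1\mapsto-u_1$, that is $w\mapsto1/\bar w$, preserves $E$ and exchanges the two kinds of walls without changing positions or angles. It is therefore enough to do the local computations for odd $j$.

(i) On $[\sigma_j,\sigma_{j+1}]$ we have $w=(w_j+w_{j+1})G$. Here $G$ is a product over $l\neq j$ of factors $(1+r_l)^{\pm1}$, where $r_l$ is an exponential of modulus $b_lb_{l+1}$. Hence $G-1$ and its derivatives are $O(|z_{j-1}|b_j^2+|z_{j+1}|b_{j+1}^2)$. The two unbounded intervals are treated in the same way, with one wall absent. The sum $f=w_j+w_{j+1}$ satisfies $f_{xx}=f$ and $f_x^2-f^2=-4w_jw_{j+1}$, and $|w_jw_{j+1}|=|z_j|$. Together with (\ref{tau}), this gives (i).

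(ii) We have $F_j=-(\partial_{\sigma_j}+i\partial_{\theta_j})E(U)$, so $\sum F_j=0$ by invariance of $E$ under translations and rotations. The bound on $F_j$ follows from (i). For fixed $R$, on $|x-\sigma_j|\leq R$,
$$w=w_j+w_{j+1}-w_j^2/w_{j-1}+O_R(\beta_j^2)\quad\text{in }C^2 .$$
At first order, the contributions of the two neighbours to $\tau$ add up. By (\ref{tau}), that of $w_{j+1}$ is $8w_{j+1}|w_j|^2/(1+|w_j|^2)$. Since $w_{j+1}\bar w_j=\bar z_j$, its contribution to $F_j$, integrated over $\R$, is
$$32\,\bar z_j\int_\R\frac{|w_j|^2\,dx}{(1+|w_j|^2)^3}=8\bar z_j .$$
By symmetry, $w_{j-1}$ contributes $-8\bar z_{j-1}$. The region $|x-\sigma_j|>R$ contributes $O(e^{-2R}\beta_j+\sum_{l\ne j}K_{jl}\beta_l)$, and
\begin{equation}\label{K}
K_{jl}\leq C\sqrt\mu\,e^{-|\sigma_j-\sigma_l|/4}\qquad(l\neq j).
\end{equation}
As $R$ is arbitrary, the expansion of $F_j$ follows. Along the path $q_j+jt$, $t\geq0$, it gives $\frac d{dt}E(U)=8\sum\Re z_j+o(\mu)$. Integrating, with $E(U)\to2N$, we obtain the expansion of $E(U)$.

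(iii) On $[\sigma_j,\sigma_{j+1}]$, the derivatives of $w$ with respect to $\log w_j$ and $\log w_{j+1}$ are $w_j$ and $w_{j+1}$, up to factors $1+O(\mu(b_j+b_{j+1}))$. Thus $\|\partial_{\sigma_j}U\|^2=2+O(\mu)$. The Hermitian product of these two derivatives is $4z_j(1+O(b_j+b_{j+1}))$ on this interval, and $O(b_jb_{j+1})$ outside. Its integral is $4d_jz_j+O(\mu)$. By (i), the product of the derivatives of indices $j$ and $l$ always has integral $O(K_{jl})$, which is $O(\mu)$ for $|j-l|\geq2$. Finally, in the direction $V$, $\log w_l$ varies by $V_l$ for odd $l$ and by $-\bar V_l$ for even $l$.

(iv) Consider one wall at the origin, and a tangent field with components $r_1,r_2$ along the meridian and the parallel. Then $Q=\sum_i\|r_i'+r_i\tanh x\|^2$, as in \cite{CL,CLT}. The operator $-\partial_x^2+1-2/\cosh^2x$ is nonnegative, with kernel $\R/\cosh x$ and essential spectrum $[1,\infty)$. This gives (iv) for one wall, the normal component being handled by Young's inequality. For a train, take $\sum\psi_j^2=1$, where $\psi_j$ equals $1$ near $\sigma_j$, varies only in the middle thirds of the adjacent gaps, and satisfies $\psi_j'=o(1)$. Then $Q(f)=\sum Q(\psi_jf)+o(1)\|f\|^2$. On the support of $\psi_j$, the profile is $o(1)$-close in $C^1$ to the $j$-th wall, and its $q_j$-derivatives are $o(1)$-close in $L^2$ to those of that wall. We conclude by summing the one wall inequalities.
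\end{proof}

By (i), (iii) and the implicit function theorem, every $u$ close in $H^1$ to a profile $U_{q^0}$ with $\mu$ small can be written as
\begin{equation}\label{decomp}
u=U_q+\eta,\qquad\pi_j(\eta)=0\quad(1\leq j\leq N),
\end{equation}
with $|q-q^0|+\|\eta\|_{H^1}\leq C\|u-U_{q^0}\|_{H^1}$. Since $\eta\cdot U=-|\eta|^2/2$,
\begin{equation}\label{expE}
E(u)=E(U)-\langle\tau(U),\eta\rangle+\tfrac12Q(\eta).
\end{equation}
Along a solution, $q(t)$ is Lipschitz, and we define $V(t)\in\C^N$ by
\begin{equation}\label{defV}
q_j'=\kappa_j\big(V_j+(-1)^j\delta\big).
\end{equation}
Then (\ref{exact}) gives $U_t=\kappa(dU\cdot V+\delta\,\Pi_Ue_1)$, so that, pointwise,
\begin{equation}\label{eta}
\eta_t=\alpha\tau(u)-u\wedge h(u)-\kappa\,dU\cdot V+O(|\delta||\eta|).
\end{equation}
The field creates no source term in this equation. This is the reason for the choice (\ref{profile}).

\subsection{Stability properties}

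For a small $\nu\in(0,1/4]$ fixed below, let $\chi_0=1$ and $\chi_j=e^{-\nu|x-\sigma_j(t)|}$ for $1\le j\le N$. Set
$$a_j=\|\chi_j\eta\|_{H^1},\qquad\mu_j=\sum_l\chi_j(\sigma_l)\beta_l\qquad(0\leq j\leq N),$$
$$a=a_0,\qquad\omega=a+|\delta|+\sqrt\mu,\qquad\E=\mu^2+a^2+|\delta|a .$$
Note that $\mu_0$ is comparable to $\mu$. The weights are needed only for Theorem \ref{thm2}.

\begin{proposition}\label{red}
There exist $\nu,c_0,\eps_*>0$ such that, if $a(0)\leq\eps_*$ and $|\delta|\leq\eps_*$, the decomposition (\ref{decomp}) persists as long as $\mu\leq\eps_*$. During that time, for $1\le j\le N$,
\begin{gather}
|V_j-4(\bar z_j-\bar z_{j-1})|\leq o(1)\mu_j+C\omega a_j,\label{R1}\\
|V_j|\leq C(\beta_j+\E),\label{R2}\\
\sum_jV_j=2\sum_jd_j\bar z_j(\bar V_j+\bar V_{j+1})+O(\E),\label{R3}\\
a(t)^2\leq C\Big(e^{-c_0t}a(0)^2+\mu(t)+\sup_{[(t-1)_+,t]}\delta^2\Big).\label{R4}
\end{gather}
Moreover, for $0\leq j\leq N$, we have $|\mu_j'|\leq c_0\mu_j/4$ and
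\begin{equation}\label{R5}
\int_{t_1}^{t_2}a_j^p\leq C\big(e^{-c_0t_1/2}a(0)+\mu_j(t_1)\big)^p+C\int_{t_1}^{t_2}\mu_j^p\qquad(p=1,2).
\end{equation}
\end{proposition}

\begin{proof}
We assume a priori that $\omega$ is small. Estimate (\ref{R4}) will close the continuity argument.

\textit{The parameters.} Let $T=\partial U$, where $\partial$ is $\partial_{\sigma_j}$ or $\partial_{\theta_j}$. Then $T\wedge U$ is, up to sign, the other one of these two derivatives. Differentiating $\tau(U)=h(U)+\lambda(U)U$, we find
$$\mathcal L(T):=\langle\eta,h(T)+\lambda(U)T\rangle=\langle\eta,\partial\tau(U)\rangle+\frac12\int\partial\lambda(U)\,|\eta|^2 .$$
Since $h$ is linear,
\begin{align*}
\langle\tau(u)-\tau(U),T\rangle&=\mathcal L(T)+\int(\lambda(u)-\lambda(U))\,\eta\cdot T,\\
\langle u\wedge h(u)-U\wedge h(U),T\rangle&=\mathcal L(T\wedge U)+\langle\tau(U)+h(\eta),T\wedge\eta\rangle .
\end{align*}
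We differentiate $\pi_j(\eta)=0$ in time, use (\ref{eta}) and (\ref{exact}), and integrate the term $\eta_{xx}$ by parts. This gives $\pi_j(dU\cdot V)=F_j+R_j$, where
$$|R_j|\leq C\int b_j(|\eta|^2+|\eta_x|^2)+C\int\big((|\delta|+|V|+\mu)b_j+|\nabla_{q_j}\tau(U)|\big)|\eta| .$$
By Lemma \ref{static}, $|V|\leq C(\mu+\E)$ and $|R_j|\leq C\E$. Summing over $j$ yields (\ref{R3}). For $l\neq j$ we have $\mu K_{jl}\leq C(\beta_j+\mu^2)$, as one sees by comparing $|\sigma_j-\sigma_l|$ with $1/\mu$. This yields (\ref{R2}).

Now fix $0\le j\le N$ and write $\chi=\chi_j$. We have $\chi(\sigma_l)\leq\chi\,b_l^{-1/4}$, and $|\nabla_{q_l}\tau(U)|\leq C\sqrt{\mu b_l}$ by the two bounds in Lemma \ref{static}(i). Hence $\chi(\sigma_l)|R_l|\leq C\omega a_j$. With (\ref{K}) and Lemma \ref{static}(ii),(iii), we get first
\begin{equation}\label{Vw}
\sum_l\chi(\sigma_l)|V_l|\leq C(\mu_j+\omega a_j),
\end{equation}
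and then (\ref{R1}).

\textit{The remainder.} We test (\ref{eta}) against $\chi^2\eta$. Using $\eta\cdot u=-\eta\cdot U=|\eta|^2/2$, we obtain
$$\langle\chi^2\eta,\tau(u)-\tau(U)\rangle=-Q(\chi\eta)+\|\chi_x\eta\|^2+\frac12\int\chi^2(\lambda(u)-\lambda(U))|\eta|^2 .$$
By orthogonality, $\pi_l(\chi\eta)=\pi_l((\chi-\chi(\sigma_l))\eta)=O(\nu a_j)$. Thus, by Lemma \ref{static}(iv), the right-hand side is at most $-(c-C\nu-C\omega)a_j^2$.

For the precession term, $\eta\cdot(u\wedge h(u))=\eta\cdot(U\wedge\tau(U))+\eta\cdot(U\wedge h(\eta))$. Introduce the quadratic form $B(f)=(\eta\cdot f)\,\eta\cdot(f\wedge U)$. Since $\eta_x\cdot U=-\eta\cdot U_x-\eta\cdot\eta_x$,
\begin{align*}
-\eta\cdot(U_x\wedge\eta_x)&=B(U_x)+O(|\eta|^2|\eta_x|),\\
\eta_1\,\eta\cdot(U\wedge e_1)&=-B(\Pi_Ue_1)+O(|\eta|^3).
\end{align*}
By Lemma \ref{static}(i), $|B(U_x)-B(\Pi_Ue_1)|\leq C\mu|\eta|^2$. An integration by parts therefore gives $|\langle\chi^2\eta,U\wedge h(\eta)\rangle|\leq C(\nu+\omega)a_j^2$.

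Finally $\|\chi\tau(U)\|\leq C\mu_j$ and $|\chi_t|\leq C\omega\chi$. The term containing $dU\cdot V$ is bounded by means of $|\pi_l(\chi^2\eta)|\leq C\chi(\sigma_l)a_j$ and (\ref{Vw}). Fixing $\nu$ small, we conclude that
$$\frac d{dt}\|\chi_j\eta\|^2\leq-c_0a_j^2+C\mu_j^2 .$$
Moreover $|\mu_j'|\leq C\omega\mu_j\leq c_0\mu_j/4$. By Gronwall's lemma, on any time interval $J$ of length at most $1$,
\begin{equation}\label{unit}
\int_Ja_j^2\leq C\big(e^{-c_0t}a(0)^2+\mu_j(t)^2\big)\qquad(t\in J),
\end{equation}
and (\ref{R5}) follows by summation. By (\ref{expE}) and Lemma \ref{static},
\begin{equation}\label{Ea}
ca^2-C\mu\leq E(u)-2N\leq C(a^2+\mu).
\end{equation}
By (\ref{energy}), $E(u(t))$ exceeds its mean over $[t-1,t]$ (or $E(u(0))$ if $t\leq1$) by at most $C\sup\delta^2$. With (\ref{unit}), this gives (\ref{R4}).
\end{proof}

\subsection{Controllability properties of three and four walls}

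Proposition \ref{red} leads to the following reduced system for a cluster of $n$ consecutive walls:
\begin{equation}\label{ode}
q_j'=\kappa_j\big(4(\bar z_j-\bar z_{j-1})+(-1)^j\delta\big),\qquad1\leq j\leq n,\quad z_0=z_n=0 .
\end{equation}
We consider it on all of $\C^n$. A cluster beginning with an even wall reduces to this case by complex conjugation and a change of sign of $\delta$.

A \textit{manoeuvre} is a solution of (\ref{ode}) on a compact interval, with $\delta$ piecewise constant and of integral zero. The quantity
$$I(q)=\sum_jq_j/\kappa_j$$
has the same value at both ends of a manoeuvre. When angles are taken modulo $2\pi$, $I$ is defined modulo the lattice $\Lambda=2\pi i(\kappa^{-1}\Z+\bar\kappa^{-1}\Z)$. Note that $I$ can be given any value by adjusting two consecutive angles.

Write the right-hand side of (\ref{ode}) with $\delta=0$ as $X+Y$, where $X$ contains the $z_j$ with $j$ odd and $Y$ those with $j$ even. We write $q\leadsto q'$ if $q'$ is reached from $q$ by finitely many forward arcs of $X$ and $Y$. Set $p_j=q_j-q_{j+1}$. When the gap $j$ is active, $p_j'=8\alpha\bar z_j$, that is,
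\begin{equation}\label{horiz}
z_j'=8\alpha|z_j|^2 .
\end{equation}
Thus $z_j$ moves horizontally to the right.

\begin{lemma}\label{three}
For $n=3$, one has $q\leadsto q'$ whenever $I(q)=I(q')$.
\end{lemma}

\begin{proof}
On a level set of $I$ we use the coordinates $(p_1,p_2)\in\C^2$. Let $\gamma=\bar\kappa/(2\alpha)=\frac12+\frac i{2\alpha}$. Along $X$ we have $p_2'=-\gamma p_1'$, and along $Y$ we have $p_1'=-\gamma p_2'$. Define $\xi$ by $p_1=\xi_1-\gamma\xi_2$ and $p_2=\xi_2-\gamma\xi_1$. Then $X$ changes only $\xi_1$, with $\xi_1'=p_1'$, and $Y$ changes only $\xi_2$, with $\xi_2'=p_2'$. Since $\Im\gamma\neq0$, the four real numbers $\varphi_j=\Im p_j$ and $\Im\xi_j$ are linear coordinates on $\C^2$.

Consider the grid $\Gamma=\{\varphi_1\in\pi\Z\}\cup\{\varphi_2\in\pi\Z\}$ in the $\varphi$-plane. If $\varphi_1\in\pi\Z$, the flow of $X$ fixes $\varphi_1$ and $\Im\xi$. It sends $\Re p_1$ monotonically to $+\infty$ or to $-\infty$, according to the parity of $\varphi_1/\pi$, so $\varphi_2$ sweeps a half-line. The same holds for $Y$ with the indices exchanged. The lines of $\Gamma$ thus form a network of one-way streets with alternating directions. In such a network any point can be reached from any other, and $\Im\xi$ does not change on the way.

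Next start from $\varphi=(\psi,0)$ with $\psi$ small, and follow $X$ until $\varphi_2=-\pi$. This crossing is transverse. The increment of $\Im\xi_1$ equals that of $\varphi_1$. It is a continuous function of $\psi$ alone, and by (\ref{horiz}) its sign is strictly opposite to that of $\psi$. These increments fill a neighbourhood of $0$, while $\Im\xi_2$ is unchanged. By repeating this move and its analogue for $Y$, we join any two states lying over $\Gamma$.

If $\varphi_1\notin\pi\Z$, then $\Re p_1\to+\infty$ along $X$ with $\varphi_1$ bounded, so $\varphi_2$ meets $\pi\Z$. Hence every state leads to a state over $\Gamma$. The translation $p\mapsto p+(i\pi,i\pi)$ reverses $X$ and $Y$ and preserves $\Gamma$, so every state is also reached from a state over $\Gamma$.
\end{proof}

The next lemma lets the head pass through a fourth wall. Set
$$A_m=(0,0,0,m),\qquad A_m'=(-m/2,m/2,m/2,m/2).$$

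\begin{lemma}\label{four}
Let $n=4$ and let $m$ be large. Assume that $|\Re q-A_m|_\infty\leq10$, $|\Re q'-A_m'|_\infty\leq10$, and $I(q)=I(q')$ modulo $\Lambda$. Then $q\leadsto q'+O(e^{-m})$, angles being taken modulo $2\pi$. The same holds with $A_m$ and $A_m'$ exchanged.
\end{lemma}

\begin{proof}
The last assertion follows from the first by the symmetry $q_j\mapsto m/2-\bar q_{5-j}$ of $X$ and $Y$.

We begin by showing that Lemma \ref{three} is robust, using a classical argument (see \cite{S}). In the variables $(p_1,p_2,z_3)\in\C^3$ the fields $X,Y$ are smooth. The set $z_3=0$ is invariant and carries the three wall system. For that system, the countably many maps sending the durations of the arcs to the endpoint cover $\C^2$. By Sard's theorem, one of them is a submersion at some point with positive durations. Appending further arcs, we reach any given target by a submersion. The implicit function theorem and compactness now give the following statement. If the initial and target values of $(p_1,p_2)$ are bounded and $z_3=O(e^{-m})$, then the four wall system reaches the target value of $(p_1,p_2)$ \textit{exactly}, while $q_4$ moves by $O(e^{-m})$. The same holds for $(p_2,p_3)$ and $q_1$ when $z_1=O(e^{-m})$.

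We now construct one long arc of $X$. Let $p\in\C$ satisfy
\begin{equation}\label{box}
|\Re p+m|\leq\pi\alpha,\qquad|\Im p|\leq\pi/2,
\end{equation}
and set $Z=1+i\Im e^p$ and $\ell=\log Z-p=m+O(1)$. By (\ref{horiz}), $z_3$ goes from $e^p$ to $Z$ in the same time as $z_1$ goes from $-Z$ to $-e^p$, namely
$$t(p)=\frac1{8\alpha}\int_{\Re e^p}^1\frac{dy}{y^2+(\Im e^p)^2}.$$
The walls are then displaced by $\frac\ell{2\alpha}(-\kappa,\bar\kappa,\kappa,-\bar\kappa)$. We let this arc start at the point $q^*$ given by
$$q_1^*=q_1'+\frac{\kappa\ell}{2\alpha},\quad q_2^*=q_1^*-\log Z-i\pi,\quad q_3^*=q_4+p,\quad q_4^*=q_4 ,$$
and we call $q^{**}$ its end. Then $q_1^{**}=q_1'$, $\Re q^*=A_m+O(1)$ and $\Re q^{**}=A_m'+O(1)$. A direct computation gives
$$|\kappa|^2I(q^*)=2\alpha(q_1'+q_4)+2ip-i\pi\kappa .$$
The condition $I(q^*)=I(q)$ modulo $\Lambda$ therefore prescribes $p$ modulo $\pi\kappa\Z+\pi\bar\kappa\Z$. It has a solution satisfying (\ref{box}), which we choose.

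The first three walls of $q$ and of $q^*$ have the same invariant modulo $\Lambda$. Take bounded determinations of their angles for which the invariants are equal. By the first part of the proof and the conservation of $I$, we reach from $q$ a state $q^*+O(e^{-m})$ at which $z_1=-Z$ exactly. Follow $X$ from there until $\Re z_3=1$. Since $|\nabla t(p)|\leq Ce^m$ near the set (\ref{box}), this takes a time $t(p)+O(1)$. By (\ref{horiz}), we then have $z_1=-e^p(1+O(e^{-m}))$, so the state is $q^{**}+O(e^{-m})$. Finally we steer the last three walls, in the same way as the first three, to reach $q'+O(e^{-m})$.
\end{proof}

\begin{lemma}\label{realize}
If $q\leadsto q'$, there are manoeuvres starting at $q$ and ending arbitrarily close to $q'$. For $n=3$, one can require in addition that $\pm\int\Im(\bar z_1z_2)\,dt\geq2$, with a prescribed sign.
\end{lemma}

\begin{proof}
With $s=\int_0^t\delta$ and $y_j=q_j-(-1)^j\kappa_js$, System (\ref{ode}) becomes
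$$y'=e^{-2\alpha s}X(y)+e^{2\alpha s}Y(y).$$
Holding $s=-S$ (respectively $s=S$) during a time $te^{-2\alpha S}$ approximates, as $S\to\infty$, an arc of $X$ (respectively $Y$) of duration $t$. The jumps of $s$, including those from and back to $0$, can be replaced by sufficiently steep affine pieces. This proves the first assertion.

The product $\bar z_1z_2$ is a function of $y$ alone, and the above motions last a time tending to zero. Their contribution to the integral thus tends to zero. By Lemma \ref{three}, we may go to a state where $\pm\Im(\bar z_1z_2)>0$, let the system evolve with $s=0$ for a short fixed time, and return to that state. We repeat this as often as needed before going to $q'$.
\end{proof}

\subsection{Motion of the head, and proof of Theorem \ref{thm1}}

We may assume that $\delta_0\leq\eps_*$. We first apply $\delta=0$ until the time $t_0=\frac4{c_0}\log\frac1{\mu_0(0)}$. By (\ref{R2}) and (\ref{R5}), we have $|q(t_0)-q^0|\leq1/2$ if $\eps_0$ is small and $M$ is large. Since $|\mu_0'|\leq c_0\mu_0/4$, we have $e^{-c_0t/2}a(0)\leq\mu_0(t)$ at all later times. From now on, the terms containing $a(0)$ can therefore be dropped from (\ref{R4}), and from (\ref{R5}) with $j=0$.

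A cluster of $n$ consecutive walls $k+1,\dots,k+n$ is \textit{rescaled at scale $D$} by setting
$$\hat q_i=q_{k+i}-x_0-(i-1)D,\qquad\hat t=e^{-D}(t-t_1),\qquad\hat\delta=e^D\delta,$$
where $x_0\in\R$ and $t_1\geq t_0$. This change of variables preserves (\ref{ode}).

\begin{lemma}\label{track}
Fix a manoeuvre and $\eps'\in(0,1)$. There exist $\varrho,g_0,D_0,C_1>0$, depending on them, with the following property. Let $D\geq D_0$ and $g\geq g_0$. Assume that, at time $t_1$, the rescaled cluster is within $\varrho$ of the initial point of the manoeuvre, and that all other gaps are at least $D+g$. Apply to (\ref{LL}) the control obtained by rescaling that of the manoeuvre. Then the rescaled cluster stays within $\eps'$ of the manoeuvre. The net changes of every other wall $q_j$, and of the invariant $I$ of the whole train, satisfy
\begin{equation}\label{drift}
|\Delta q_j|\leq C_1\big(e^D\beta_j(t_1)+e^{-D}\big),\qquad|\Delta I|\leq C_1De^{-D}.
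\end{equation}
If $n=3$ and $g\geq D$, then, as $D\to\infty$,
\begin{equation}\label{holo}
\Delta I=De^{-D}\Big(16i\int\Im(\bar{\hat z}_1\hat z_2)\,d\hat t+o(1)\Big),
\end{equation}
where the integral is taken along the actual rescaled cluster.
\end{lemma}

\begin{proof}
Here constants depend on the manoeuvre. We work as long as the rescaled cluster is within $1$ of the manoeuvre and $\int|V_j|\leq1$ for the other walls. Then $\mu+|\delta|\leq Ce^{-D}$, and the duration is $O(e^D)$. By (\ref{R5}),
$$\int\E=O(e^{-D}),\qquad\int a=O(1),\qquad\int|V|=O(1).$$
So the integral of the right-hand side of (\ref{R1}) tends to $0$ as $D\to\infty$. The other gaps vary by $O(1)$, and their effect on the cluster has integral $O(e^{-g})$. Gronwall's lemma gives the first assertion. The first bound in (\ref{drift}) follows from (\ref{R2}), since $\int\delta=0$. This closes the continuity argument.

Next, $\Delta I=\int\sum V_j$, and $d_j|z_j|\leq CDe^{-D}$ for all $j$. Thus (\ref{R3}) gives the second bound. If $g\geq D$, the gaps outside the cluster are negligible in (\ref{R3}). Number the walls of the cluster $1,2,3$. Then $d_1,d_2=D+O(1)$, and up to errors which are $o(1)$ in $L^1(dt)$ we have $\bar V_1+\bar V_2=4z_2$ and $\bar V_2+\bar V_3=-4z_1$. The main term of (\ref{R3}) is therefore $8D(\bar z_1z_2-\bar z_2z_1)$, which gives (\ref{holo}).
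\end{proof}

Fix a small $\eps'>0$. We use three kinds of steps. Each brings a cluster within $\eps'$ of a target having the same cluster invariant modulo $\Lambda$.
\begin{itemize}
\item A \textit{shift} acts on three walls, whose rescaled initial and target positions lie in $[-10,10]$.
\item A \textit{twist} is a shift along which $\pm\int\Im(\bar{\hat z}_1\hat z_2)\,d\hat t\geq1$, with a prescribed sign.
\item A \textit{passage} acts on four walls, with rescaled endpoints as in Lemma \ref{four}.
\end{itemize}
With angles modulo $2\pi$, the possible pairs of endpoints form compact sets. By Lemmas \ref{three} to \ref{track}, finitely many manoeuvres are enough to realize all these steps.

The order of the choices matters. We first choose the manoeuvres for shifts and twists; their constants $g_0,C_1$ depend on $\eps'$ but not on $m$. We then choose $m\geq g_0+10$ such that $C_1e^{-m}\leq\eps'$ and the error in Lemma \ref{four} is at most $\eps'/2$. We then choose the manoeuvres for passages. Finally we take $M$ large, and from now on $o(1)$ refers to $M\to\infty$.

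By adjusting two angles of the head in the target, we can always match the invariant. Thus the target \textit{positions} of a step can be chosen freely in the stated range, and so can the angle of the isolated wall after a passage. Each step is selected from the actual state, so the errors $\eps'$ on the cluster do not accumulate.

We say that a train is \textit{balanced of size $r\geq M$} if two consecutive gaps, those of the head, are within $4$ of $r$, and all the others are at least $r+M/2$.

\begin{proposition}\label{link}
Let $t_1\geq t_0$. Assume that $q(t_1)$ and $q^\sharp$ are balanced, of sizes $r_0$ and $r_1$, and that all their walls lie in an interval of length $e^{r/15}$, where $r=\min(r_0,r_1)$. Assume also that
\begin{equation}\label{match}
\Re\big(I(q^\sharp)-I(q(t_1))\big)\in\Re\Lambda=2\pi|\kappa|^{-2}\Z .
\end{equation}
If $M$ is large, a finite sequence of steps, with $|\delta|\leq\delta_0$, brings $q$ within $C\eps'$ of $q^\sharp$, angles being taken modulo $2\pi$.
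\end{proposition}

\begin{proof}
Set $D=r/10$. All steps have scale at least $D$, so $\mu$ and $\delta$ are $o(1)$. The $N-3$ walls outside the head are called \textit{free}, and are numbered from left to right. Stages 1, 2 and 4 below use $O(e^{r/15})$ steps. Since $De^{r/15-D}=o(1)$, the total change of $I$ in these stages is $o(1)$, and so is the sum of the terms $e^{-D}$ in (\ref{drift}).

\textit{Stage 1: contraction.} By shifts, we reduce both gaps of the head from $r_0$ to $D$, one unit at a time, keeping its middle wall in place. At the $i$-th step the other gaps exceed the scale by at least $M/2+i-C$. By (\ref{drift}), the free walls move by $o(1)$ in total.

\textit{Stage 2: rearrangement.} We describe an operation on one free wall. Let $P$ be its position, and let $P'$ be a point between the same free neighbours. Assume that $P$ and $P'$ are at distance at least $10D$ from these neighbours, and that no free wall lies between the head and $P$.

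By unit shifts at scale $D$, we bring the nearest wall of the head to distance $D+m$ from $P$. The four walls then have rescaled positions near $A_m$ or $A_m'$, for some origin $x_0$. A passage exchanges these two types, and can move $x_0$ by any amount in $[-1,1]$. Successive passages therefore bring the isolated wall within $\eps'$ of the position $P'$ and of any prescribed angle, with the head on whichever side we wish. The cluster stays within $4D$ of the segment $[P,P']$, so the other gaps stay above $5D$. Thus the other free walls move by $o(1)$ during the passages.

During a monotone journey of the head by unit shifts, its distance to each free wall is at least $D+m-2$ between steps, and varies by about one unit per step. Summing a geometric series in (\ref{drift}), we see that a journey moves each free wall by at most $CC_1e^{-m}+o(1)\leq C\eps'$.

Let $P_i^0$ and $P_i^1$ be the initial and target positions of the free walls. Both sequences have spacings at least $10D$, and so does $P_i^2=\max(P_i^0,P_i^1)$. We apply the operation in four sweeps.
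\begin{itemize}
\item The head goes to the right of all free walls, putting each wall it crosses back in its place.
\item It sweeps to the left, carrying the $i$-th free wall to $P_i^2$.
\item It sweeps to the right, carrying the $i$-th free wall to $P_i^1$ with its target angle.
\item It goes left until its middle wall is at its target position, restoring the target position and angle of each wall it crosses.
\end{itemize}
The planned spacings are at least $10D$ throughout. There are $O(N)$ journeys, so the free walls end within $C\eps'$ of those of $q^\sharp$.

\textit{Stage 3: change of the invariant.} By (\ref{match}), we can choose the determinations of the angles of $q^\sharp$ so that $I(q^\sharp)-I(q)$ has real part $o(1)$ and bounded imaginary part. We apply twists at scale $D$, keeping the head in place. The other gaps are at least $9D$. By (\ref{holo}), each twist changes $\Im I$ in the desired direction by an amount between $De^{-D}$ and $C_1De^{-D}$, and changes $\Re I$ by $o(De^{-D})$. After $O(e^D/D)$ twists we have $I(q)=I(q^\sharp)+o(1)$. By (\ref{drift}), the free walls have moved by $O(C_1/D)=o(1)$.

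\textit{Stage 4: expansion.} By shifts, we increase both gaps of the head from $D$ to $r_1$. As in Stage 1, the free walls move by $o(1)$. They are now within $C\eps'$ of their targets, and the total invariant is within $o(1)$ of its target. So the invariant of the head is within $C\eps'$ of that of the head of $q^\sharp$, modulo $\Lambda$. We modify two angles of the latter by $O(\eps')$ to make these invariants equal, and conclude with one last shift.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm1}]
Let $\Phi_s(q)=(q_j+(-1)^j\kappa_js)_j$. This map adds $2\alpha s$ to the odd gaps and subtracts it from the even ones. Suppose that $t_1\ge t_0$ and that all gaps of $q(t_1)$ and $\Phi_s(q(t_1))$ are at least $M/2$. Then the constant control $\pm\delta_0$, applied during the time $|s|/\delta_0$, leads to $\Phi_s(q(t_1))+o(1)$. Indeed, as long as $\int|V|\leq1$, each $|z_j|$ is comparable to an exponential of rate $\pm2\alpha\delta_0$. So (\ref{R2}) and (\ref{R5}) give $\int|V|\leq Ce^{-M/2}/\delta_0$.

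Let $r_0$ and $r_1$ be the half sums of the leading gaps of $q^0$ and $q^1$. Starting at $t_0$, we equalize the two leading gaps by a constant field. We reach a balanced train of size $r_0$ and of length at most $2e^{r_0/20}$. Likewise, some $\Phi_{s_1}(q^1)$ has both leading gaps equal to $r_1$, and length at most $2e^{r_1/20}$.

We connect these two trains by a finite chain of trains with gaps $(r,r,2r,\dots,2r)$, $r\geq M$. The first and the last one have the same $r$ and $\sigma_1$ as the trains to be connected, and $r$ and $\sigma_1$ change by at most $1$ from one to the next. For $M$ large, Proposition \ref{link} applies to each link, provided that (\ref{match}) holds. For the intermediate targets, we choose the angles so that it does.

It remains to arrange (\ref{match}) for the last link. If $N$ is odd, then $I(\Phi_s(q^1))=I(q^1)-s$. So (\ref{match}) holds for some $q^\sharp=\Phi_s(q^1)$ with $|s-s_1|\leq\pi/|\kappa|^2$. This train is balanced, because $2\alpha\pi/|\kappa|^2\leq\pi$. If $N$ is even, we take $s=s_1$ and adjust the angle of $q^1$ which is left free, using $\Re(i/\kappa_j)\neq0$. In both cases, a constant field realizing $\Phi_{-s}$ then brings $q$ within $C\eps'$ of $q^1$.

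Finally we apply $\delta=0$ during two units of time. During the second one, $a^2\leq C\mu$ by (\ref{R4}). By (\ref{energy}) and (\ref{Ea}), there is a time $T$ in it at which $\|\tau(u)\|^2\leq C\mu$. Solving for $\eta_{xx}$ in the expression of $\tau(u)-\tau(U)$, we get
$$\|\eta_{xx}\|\leq C\sqrt\mu+Ca\|\eta_x\|_{L^\infty},$$
whence $\|\eta(T)\|_{H^2}\leq C\sqrt\mu=o(1)$. By Lemma \ref{static}(i), $\|u(T)-U_{q^1}\|_{H^2}\leq C\eps'+o(1)$. We choose $\eps'$ small, and then $M$ large.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

We show that the two leading gaps shrink relatively to the others until the energy falls below $2N$ by a fixed amount. The following lemma will then make the loss irreversible.

\begin{lemma}\label{PS}
Let $u^n$ have bounded energy and the same limits at $\pm\infty$ as $U_q$, and assume that $\|\tau(u^n)\|\to0$. Then every limit point of $E(u^n)$ belongs to $2N+4\Z$.
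\end{lemma}

\begin{proof}
Write $u^\perp=(u_2,u_3)$. From $(|u_x|^2-|u^\perp|^2)_x=2u_x\cdot\tau(u)$ we see that $|u^n_x|^2-|u^{n\perp}|^2\to0$ uniformly. In particular the translates of $u^n$ are bounded in $H^2_{loc}$.

By the energy bound, the set $\{|u^{n\perp}|^2\geq1/8\}$ is covered by a bounded number of unit intervals meeting it. Along a subsequence, they form $n_0$ groups of bounded diameter whose mutual distances tend to infinity. Around each group, the translates of $u^n$ converge in $C^1_{loc}$ to a nonconstant solution of $\tau(u)=0$ with finite energy. Its first integrals $|u_x|^2-|u^\perp|^2$ and $u_2\partial_xu_3-u_3\partial_xu_2$ vanish, so it is a wall, of energy $2$.

On the remaining intervals, $\lambda(u^n)\leq1/2$ and $u_1^n$ keeps its sign. Hence $n_0\equiv N$ modulo $2$. On these intervals, multiply $u^\perp_{xx}-(1-\lambda)u^\perp=\tau^\perp$ by $u^\perp$ and integrate. This bounds their energy by $C\|\tau(u^n)\|$ plus boundary terms, which are arbitrarily small if we cut far enough from the groups. Thus $E(u^n)\to2n_0$.
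\end{proof}

In the rest of the proof, constants may also depend on $\vartheta$. We choose, in this order, $\omega_0$ small, $R$ large, $\eps_0$ and $\delta_0$ small, and $M$ large. Let $t_*\leq\infty$ be the first time at which $\mu=e^{-R}$. By (\ref{R1}), (\ref{R4}) and (\ref{R5}), on every bounded interval $J\subset[0,t_*]$,
\begin{equation}\label{err}
\int_J|V_j-4(\bar z_j-\bar z_{j-1})|\leq\omega_0\Big(1+\int_J\mu_j\Big).
\end{equation}

\textit{The two pairs decouple.} For $i\in\{k,l\}$, let $S_i(t)=\int_0^t|z_i|$, and let $g_i$ be the smallest gap adjacent to the gap $i$. Set
$$\Xi=\sum_{j\neq k,l}|z_j|+|z_k|e^{-\nu g_k}+|z_l|e^{-\nu g_l}.$$
The pairs $\{k,k+1\}$ and $\{l,l+1\}$ are disjoint. Thus $\mu_j\leq2|z_i|+C\Xi$ for $j\in\{i,i+1\}$, and $\mu_j\leq C\Xi$ for the walls outside the two pairs.

Assume a priori that $\int_0^t\Xi\leq\omega_0$. Then (\ref{err}) gives $\int|V_j|\leq C\omega_0$ for the walls outside the two pairs, and
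\begin{equation}\label{pair}
\int_J|V_i-4\bar z_i|+|V_{i+1}+4\bar z_i|\leq C\omega_0\Big(1+\int_J|z_i|\Big).
\end{equation}
Up to an error of this size, $\varphi_i=\theta_i-\theta_{i+1}$ solves $\varphi_i'=-8\alpha|z_i|\sin\varphi_i$, an equation in which the control does not appear. Fix $\varphi_*\in(0,\pi/3]$ with $\alpha\cos\varphi_*-\sin\varphi_*\geq\alpha/2$. On any interval $J$ where $\varphi_*/2\leq|\varphi_i|\leq(\vartheta+\pi)/2$, the increment of $|\varphi_i|$ is at most $C\omega_0-c\int_J|z_i|$. Hence $|\varphi_i|$ never reaches $(\vartheta+\pi)/2$, and there is a constant $S_*$ such that
\begin{equation}\label{align}
|\varphi_i(t)|\leq\varphi_*\qquad\text{whenever }S_i(t)\geq S_*.
\end{equation}

When (\ref{align}) applies, both $\Re(\kappa\bar z_i)$ and $\Re(\bar\kappa\bar z_i)$ are at least $\alpha|z_i|/2$. Subtract from each $\sigma_j$ the displacement $(-1)^j\alpha\int_0^t\delta$ due to the field. By (\ref{defV}) and (\ref{pair}), the wall $i$ has then moved to the right, and the wall $i+1$ to the left, by at least $\alpha S_i-C$. The walls outside the two pairs have moved by at most $C$. The field cancels in the difference of two gaps of the same parity, and in the sum of two gaps of opposite parities. Since $k\pm1\neq l$, we deduce
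\begin{gather}
d_j-d_k\geq M+\alpha S_k-C\quad(j\neq k\text{ odd}),\qquad g_k-d_l\geq M+\alpha S_k-C,\label{margin}\\
d_k+d_l\leq d_k(0)+d_l(0)-2\alpha(S_k+S_l)+C,\label{shrink}
\end{gather}
and the analogue of (\ref{margin}) with $k,l$ and the parities exchanged. Therefore
$$\int_0^t\Xi\leq C\sum_{i=k,l}\int_0^te^{-\nu(M+\alpha S_i)}S_i'\leq Ce^{-\nu M}\leq\omega_0/2 .$$
So the a priori assumption holds up to $t_*$. By (\ref{shrink}), $S_k'+S_l'$ is bounded below by a positive number. Since the gaps are at least $R$ up to $t_*$, (\ref{shrink}) also bounds $S_k+S_l$. Hence $t_*<\infty$.

\textit{The energy drops.} Let $i\in\{k,l\}$ satisfy $|z_i(t_*)|\geq e^{-R}/8$. We claim that $S_i(t_*)\geq S_*$. Otherwise (\ref{defV}) and (\ref{pair}) would give
$$|z_i(t)|\geq c\,e^{-R}e^{-2\alpha\delta_0(t_*-t)}\qquad(0\leq t\leq t_*).$$
At $t=0$ this forces $\delta_0t_*\geq1$, for $M$ large. Then $S_i(t_*)\geq ce^{-R}/\delta_0>S_*$ for $\delta_0$ small, which is a contradiction.

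By (\ref{margin}), the $z_j$ with $j\neq k,l$ are $O(e^{-R-M})$ at time $t_*$. So one of $z_k,z_l$ has modulus $e^{-R}$, and by (\ref{align}) its real part is at least $e^{-R}/2$. The real part of the other one is at least $-e^{-R}/8$. Since $|q'|$ is small, we have $t_*\geq1$, and Lemma \ref{static}(ii) gives $E(U)\leq2N-2e^{-R}$ on $[t_*-1,t_*]$. By (\ref{expE}) and (\ref{unit}), at some time in this interval,
$$E(u)\leq2N-2e^{-R}+C(e^{-2R}+\eps_0^2)\leq2N-e^{-R}.$$

By Lemma \ref{PS}, there exists $\tau_0>0$, depending only on $N$ and $R$, such that $\|\tau(u)\|\geq\tau_0$ whenever $2N-7/2\leq E(u)\leq2N-e^{-R}/2$. For $\delta_0$ small, (\ref{energy}) gives $\frac d{dt}E(u)\leq-\alpha\tau_0^2/2$ in this range. The energy therefore falls below $2N-3$ in finite time and stays there. This proves Theorem \ref{thm2}.\qed

\end{document}
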